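\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\ba{\bm a}\def\bb{\bm b}\def\bc{\bm c}\def\be{\bm e}\def\bff{\bm f}
\def\bs{\bm s}\def\bu{\bm u}\def\bw{\bm w}\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}
\def\bB{\bm B}\def\bD{\bm D}\def\bG{\bm G}\def\bI{\bm I}\def\bJ{\bm J}\def\bM{\bm M}
\def\bN{\bm N}\def\bO{\bm O}\def\bP{\bm P}\def\bQ{\bm Q}\def\bS{\bm S}\def\bV{\bm V}
\def\bW{\bm W}\def\bX{\bm X}\def\bZ{\bm Z}\def\bzero{\bm 0}
\def\bbeta{\bm\beta}\def\bpsi{\bm\psi}\def\bxi{\bm\xi}\def\bzeta{\bm\zeta}
\def\bSigma{\bm\Sigma}\def\bTheta{\bm\Theta}\def\bGamma{\bm\Gamma}\def\bPi{\bm\Pi}
\newcommand{\hb}{\widehat{\bbeta}}\newcommand{\tb}{\tilde{\bbeta}}
\newcommand{\hpsi}{\widehat{\bpsi}}\newcommand{\tpsi}{\tilde{\bpsi}}
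\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\renewcommand{\Pr}{\mathbb P}
\newcommand{\mN}{\mathcal N}\newcommand{\mS}{\mathcal S}
\newcommand{\Op}{O_{\mathrm p}}\newcommand{\op}{o_{\mathrm p}}
\newcommand{\pconv}{\overset{p}{\to}}\newcommand{\dconv}{\overset{d}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title[Short proofs for high-dimensional single-index models]{High-Dimensional Single-Index Models:\\ Short Proofs for Link Estimation and Marginal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives short, self-contained proofs of the three main theorems of Sawaya, Uematsu and Imaizumi on single-index models whose dimension is proportional to the sample size. The theorems concern the uniform convergence rate of a link estimator and the marginal asymptotic normality of ridge and unregularized coefficient estimators. Their original proofs rest on Bellec's theory of observable adjustments. We obtain both normality theorems from rotational symmetry and one application of Stein's identity to one column of the design. For the link estimator we use no Stein identity, and we remove a joint normality hypothesis that had only been tested numerically. We also make explicit the conditions that the original proofs use without listing them in the theorems.
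\end{abstract}
\maketitle

\section{Introduction}

Let $(\bX_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ pairs with $\bX_i\sim\mN_p(\bzero,\bSigma)$ and
\begin{equation}\label{eq:model}
\E[y_i\mid\bX_i]=g(\bbeta^\top\bX_i),\qquad \bbeta^\top\bSigma\bbeta=1,
\end{equation}
where neither the coefficient vector $\bbeta\in\R^p$ nor the link $g$ is known. Throughout, $n$ and $p$ diverge and $p/n$ tends to a positive constant.

\citet{SUI}, henceforth SUI, estimate $g$ by deconvolution on one part of the sample and use the result to estimate $\bbeta$ on the other. Their Theorem~1 gives a uniform rate for the link estimator. Their Theorems~2 and~4 give the asymptotic normality of finitely many studentized coefficients, with and without a ridge penalty. Each proof delegates its hardest step to the general theory of \citet{Bellec25}. This leaves two questions:
\textit{
\begin{enumerate}
\item Is there a short direct proof that the studentization is valid?
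\item Can the joint normality of the index errors, which SUI assume, be proved?
\end{enumerate}}
\noindent We answer both positively. The contributions are the following.
\begin{itemize}
\item[-] \textit{Link estimation}: We show that the whole vector of estimated indices is within distance $\Op(1)$ of the true indices plus i.i.d.\ Gaussian noise. The uniform rate follows by a direct Fourier calculation.
\item[-] \textit{Marginal inference}: One argument covers the ridge and the unregularized estimator. It needs no bound on an inverse Hessian, no lower bound on the trace adjustment, and no moments of the estimator.
\item[-] \textit{Precise conditions}: As printed, the theorems of SUI need some further hypotheses, which their proofs or formulas use implicitly. Section~\ref{sec:main} states them, and Appendix~\ref{app:cond} gives counterexamples to the unqualified statements.
\end{itemize}

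\subsection{Marginal Inference in High Dimensions}
For an estimator $\hb$, define the inferential parameters
\begin{equation}\label{eq:true}
\mu_n=\bbeta^\top\bSigma\hb,\qquad \sigma_n=\|\hb-\mu_n\bbeta\|_{\bSigma}.
\end{equation}
Put $\bTheta=\bSigma^{-1}$ and $\tau_j=\Theta_{jj}^{-1/2}$. Rotational symmetry alone makes $\sqrt p\,\tau_j(\widehat\beta_j-\mu_n\beta_j)/\sigma_n$ asymptotically standard normal for small $\beta_j$ \citep{EK13,ZSC}. The real difficulty is to replace $(\mu_n,\sigma_n)$ by statistics $(\widehat\mu,\widehat\sigma)$.

SUI first establish that $\widehat\sigma$ is consistent and then deduce normality. We go in the opposite order. For a direction that carries no signal, normality of the coordinate studentized by $\widehat\sigma$ can be proved directly. The same coordinate is also normal when studentized by $\sigma_n$, and the two facts force $\widehat\sigma/\sigma_n\pconv1$.

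\subsection{Related Works}
The closest work is \citet{Bellec25}, from which SUI take $(\widehat\mu,\widehat\sigma)$. It differentiates the estimator with respect to the whole design matrix and applies Gaussian moment inequalities. Its Section~6.3 shortens the argument for the isotropic ridge case, while the unregularized case receives a separate treatment that requires a loss with positive curvature. For linear models, \citet{BK} prove the consistency of $\widehat\sigma$ by ridge smoothing and a chi-square-type inequality of \citet{Bellec23}. Connections with approximate leave-one-out cross-validation are developed in \citet{BellecALO1,BellecALO2}. These works cover penalties, losses or rates that we do not consider.

Most of our ingredients have precedents: (i) rotation about $\bbeta$ is used by \citet{EK13}, \citet{ZSC} and SUI; (ii) comparison with a fit that omits one predictor is used by \citet{EK13} and \citet{SC}; (iii) Stein formulae in one column, and their application to normalized residuals, appear in \citet{BZ23}, \citet{BSZ} and \citet{BS}; (iv) stability inequalities and derivative formulae like ours appear in \citet{Bellec23,Bellec25}, and the former also uses rotations of the sample space; (v) our trace identities are the equation of \citet{MP} and its derivative; and (vi) the Fourier calculation follows \citet{StC} and \citet{FT}.

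We have not found the following steps in this literature. The first is the reversed order of deduction described above. The second is to evaluate the Stein error through the trace of the squared Jacobian on the hyperplane orthogonal to the residual, rather than through the Frobenius norm of the full Jacobian. Combined with a localization by convex constraints, this removes the need for curvature bounds. The third is the joint representation of the index estimator in Proposition~\ref{prop:index}.

\subsection{Notation}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\bb\|_{\bSigma}^2=\bb^\top\bSigma\bb$. For $\mS\subset\{1,\dots,p\}$, $\bb_\mS$ and $\bTheta_\mS$ are the corresponding subvector and principal submatrix. Scalar functions act on vectors entrywise. The Jacobian of a vector field $\bff$ is $\nabla\bff=(\partial f_i/\partial z_j)_{i,j}$, and $\varphi$ is the standard normal density.

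\subsection{Organization}
Section~\ref{sec:method} recalls the estimators, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:outline} isolates the two results on which they rest, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:cond} discusses the conditions. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Statistical Estimation Procedure}\label{sec:method}
The procedure in this section is that of SUI. The sample is split into independent parts $(\bX^{(k)},\by^{(k)})$ of sizes $n_k$, $k=1,2$. The ratios $\kappa_k=p/n_k$ stay in a compact subset of $(0,\infty)$.

\subsection{Index Estimation}
Write $(\bX,\by)$ for the first part and fix $\lambda>0$. The pilot estimator is $\tb=(\bX^\top\bX+n_1\lambda\bI)^{-1}\bX^\top\by$, with residual $\tpsi=\by-\bX\tb$. Its inferential parameters, defined as in \eqref{eq:true}, are denoted by $(\mu_1,\sigma_1)$. Set
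\[
\tilde v=\frac1{n_1}\tr\Big[\Big(\bI+\frac{\bX\bX^\top}{n_1\lambda}\Big)^{-1}\Big],\quad
\tilde\gamma=\frac{\kappa_1}{\tilde v+\lambda},\quad
\tilde\sigma^2=\frac{\kappa_1\|\tpsi\|^2}{n_1(\tilde v+\lambda)^2},\quad
\tilde\mu=\big|\|\tb\|^2-\tilde\sigma^2\big|^{1/2}.
\]
The index estimator is $\bW=(\bX\tb-\tilde\gamma\tpsi)/\tilde\mu$, and its estimated noise level is $\tilde\varsigma=\tilde\sigma/\tilde\mu$.

\subsection{Link Estimation}
Given a kernel $K$ with Fourier transform $\phi_K$ and a bandwidth $h_n$, let
\[
K_n(x)=\frac1{2\pi}\int e^{-\ii tx}\phi_K(t)e^{\tilde\varsigma^2t^2/(2h_n^2)}dt,\qquad
\breve g(x)=\frac{\sum_{i\le n_1}y_iK_n((x-W_i)/h_n)}{\sum_{i\le n_1}K_n((x-W_i)/h_n)}.
\]
On an interval $[a,b]$, the link estimator $\widehat g$ is either the running maximum $\sup_{a\le x'\le x}\breve g(x')$ or the increasing rearrangement of $\breve g$ \citep{CFG}. It is extended monotonically to $\R$, for instance with slope one.

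\subsection{Coefficient Estimation}
Now write $(\bX,\by)$ for the second part. For a fixed $\lambda\ge0$, define
\begin{equation}\label{eq:est}
\hb=\argmin_{\bb\in\R^p}\Big\{\mathcal L(\bX\bb)+\frac{n_2\lambda}2\|\bb\|^2\Big\},\qquad
\mathcal L(\bu)=\sum_{i\le n_2}\int_0^{u_i}(\widehat g(x)-y_i)\,dx.
\end{equation}
SUI omit the factor $n_2$ in the penalty, but their adjustments below correspond to the scaling in \eqref{eq:est}.

\subsection{Inferential Parameter Estimation}
Let $\hpsi=\by-\widehat g(\bX\hb)$ and $\bD=\diag(\widehat g'(\bX\hb))$, with $\widehat g'=0$ where the derivative does not exist. Put $\bV=\bD-\bD\bX(\bX^\top\bD\bX+n_2\lambda\bI)^{-1}\bX^\top\bD$, so that $\bzero\preceq\bV\preceq\bD$. The estimators of $(\mu_n,\sigma_n)$ are
\begin{equation}\label{eq:adj}
\widehat\sigma=\frac{\sqrt p\,\|\hpsi\|}{\tr\bV+n_2\lambda},\qquad
\widehat\mu=\begin{cases}
\big|\|\hb\|^2-\widehat\sigma^2\big|^{1/2},&\lambda>0,\\[3pt]
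\big|\|\bX\hb\|^2/n_2-(1-\kappa_2)\widehat\sigma^2\big|^{1/2},&\lambda=0.
\end{cases}
\end{equation}

\section{Main Theoretical Results}\label{sec:main}
The first four assumptions are those of SUI, less a continuity condition that we do not need.

\begin{assumption}[Gaussian covariates]\label{a:X}
The covariates are $\mN_p(\bzero,\bSigma)$, $\bbeta^\top\bSigma\bbeta=1$, and the eigenvalues of $\bSigma$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}
\begin{assumption}[Single index]\label{a:F}
We have $y_i=F(\bbeta^\top\bX_i,U_i)$ for a fixed function $F$, where $U_i$ has a fixed law and is independent of $\bX_i$.
\end{assumption}
\begin{assumption}[Link function]\label{a:g}
For some $m\ge1$ and $a<b$, the derivatives of $g$ up to order $m$ exist and are bounded on $[a,b]$, and $\inf_{[a,b]}g'>0$.
\end{assumption}
\begin{assumption}[Second moment]\label{a:y}
$\E[y_1^2]<\infty$.
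\end{assumption}

\subsection{Consistency of Link Estimation}
Let $K$ satisfy $\int(1+|t|^m)|K(t)|dt<\infty$, $\int K=1$, and $\int t^\ell K(t)dt=0$ for $0<\ell<m$. Let $\phi_K$ vanish outside $[-M_0,M_0]$.

\begin{theorem}[Theorem 1 of SUI]\label{thm:link}
Let Assumptions \ref{a:X}--\ref{a:y} hold with $\bSigma=\bI_p$ and $g$ nondecreasing. Take $h_n=(c_h\log n_1)^{-1/2}$, where $2M_0^2(\sigma_1/\mu_1)^2c_h<1$ with probability tending to one. Then
\[
\sup_{a\le x\le b}|\widehat g(x)-g(x)|=\Op\big((\log n_1)^{-m/2}\big).
\]
\end{theorem}

The original statement also assumes that the index errors are jointly Gaussian and independent. No such hypothesis appears here. Monotonicity of $g$ is a standing assumption of SUI (their Section~2.2). They allow a general $\bSigma$, but their formulas for $\tilde\mu$ and $\tilde\gamma$ are specific to $\bSigma=\bI_p$, and the conclusion is false already for $\bSigma=c\bI_p$ with large $c$ (Appendix~\ref{app:cond}). A known $\bSigma$ is covered by whitening the covariates first.

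\subsection{Marginal Asymptotic Normality of Coefficient Estimators}
As in SUI, all statements in this subsection are conditional on the first part of the sample. Thus $\widehat g$ is a deterministic function that may change with $n$. It need not be close to $g$.

\begin{assumption}[Estimated link]\label{a:L}
The function $\widehat g$ is nondecreasing and $L$-Lipschitz, with $0<L=o(\sqrt n)$.
\end{assumption}
The results of \citet{Bellec25} that SUI invoke require this with bounded $L$. In the setting of Theorem~\ref{thm:link}, we verify at the end of its proof that one can take $L=\Op(n^{1/4}\log n)$.

\begin{assumption}[Orientation]\label{a:sign}
$\Pr(\mu_n\ge0)\to1$.
\end{assumption}
SUI assume the sign of $\mu_n$ within their proofs that $\widehat\mu$ is consistent. It does not follow from monotonicity of $g$ (Appendix~\ref{app:cond}). Without Assumption~\ref{a:sign}, our proof gives the next two theorems with $\widehat\mu$ replaced by $\pm\widehat\mu$, the sign being that of $\mu_n$.

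\subsubsection{Unit Covariance and Ridge Penalty}
The first result allows $p>n$.
\begin{theorem}[Theorem 2 of SUI]\label{thm:ridge}
Let $\lambda>0$ and $\bSigma=\bI_p$, and let Assumptions \ref{a:X}--\ref{a:g}, \ref{a:L} and \ref{a:sign} hold. For any set $\mS$ of fixed size with $\sqrt p\,\|\bbeta_\mS\|=O(1)$,
\[
\frac{\sqrt p\,(\hb_\mS-\widehat\mu\bbeta_\mS)}{\widehat\sigma}\dconv\mN(\bzero,\bI_{|\mS|}).
\]
\end{theorem}

\subsubsection{General Covariance and No Penalty}
When $\lambda=0$, the estimator may fail to exist and the residual may vanish.
\begin{assumption}[Unregularized fit]\label{a:fit}
With probability tending to one, $\hb$ exists, $\widehat g$ is continuously differentiable near each fitted value, $\bX^\top\bD\bX$ is invertible, and $0<\widehat\sigma<\infty$. Moreover,
\begin{equation}\label{eq:small}
L\|\hb\|_{\bSigma}/\|\hpsi\|\pconv0.
\end{equation}
\end{assumption}
For a piecewise $C^1$ link, the first sentence says only that the studentized statistic is defined. Condition \eqref{eq:small} is weaker than what SUI use. Their proof takes $\|\hb\|$ bounded and $\tr\bV/n_2$ bounded below, and its last step needs $\widehat\sigma$ bounded below. With $L$ bounded, these make the ratio in \eqref{eq:small} $\Op(n^{-1/2})$. Appendix~\ref{app:cond} shows that \eqref{eq:small} cannot be dropped.

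\begin{theorem}[Theorem 4 of SUI]\label{thm:unreg}
Let $\lambda=0$ and $p<n_2$, and let Assumptions \ref{a:X}--\ref{a:g} and \ref{a:L}--\ref{a:fit} hold. For any set $\mS$ of fixed size such that $\sqrt p\,\tau_j\beta_j=O(1)$ for $j\in\mS$,
\[
\frac{\sqrt p\,\bTheta_\mS^{-1/2}(\hb_\mS-\widehat\mu\bbeta_\mS)}{\widehat\sigma}\dconv\mN(\bzero,\bI_{|\mS|}).
\]
In particular, $\sqrt p\,\tau_j(\widehat\beta_j-\widehat\mu\beta_j)/\widehat\sigma\dconv\mN(0,1)$ for each such $j$.
\end{theorem}

\section{Proof Outline}\label{sec:outline}
After a change of coordinates, the design is $\bX=[\bs,\bG]$. Here $\bs=\bX\bbeta$ is the vector of true indices, and $\bG$ is a standard Gaussian matrix independent of $(\bs,\by)$. Link estimation uses the invariance of $\bG$ under rotations from the left. Marginal inference uses its invariance under rotations from the right.

\subsection{Consistency of Link Estimation (Theorem \ref{thm:link})}
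The following result reduces the problem to classical deconvolution.
\begin{proposition}\label{prop:index}
In the setting of Theorem~\ref{thm:link}, $\tilde\varsigma^2=(\sigma_1/\mu_1)^2+\Op(n_1^{-1/2})$. On an extended probability space there is $\bZ\sim\mN(\bzero,\bI_{n_1})$, independent of $(\bs,\by,\tilde\varsigma)$, such that
\[
\|\bW-\bs-\tilde\varsigma\bZ\|=\Op(1).
\]
\end{proposition}
By symmetry, the component of $\bW$ orthogonal to $\bs$ and $\by$ has a uniformly distributed direction. Only its length and the two remaining components have to be computed.

\subsection{Marginal Asymptotic Normality (Theorems \ref{thm:ridge} and \ref{thm:unreg})}
The next theorem replaces everything that SUI import from \citet{Bellec25} for these two results.
\begin{theorem}\label{thm:master}
In the setting of Theorem \ref{thm:ridge} or \ref{thm:unreg}, with or without Assumption~\ref{a:sign},
\[
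\sigma_n/\widehat\sigma\pconv1\qquad\text{and}\qquad(\widehat\mu-|\mu_n|)/\widehat\sigma\pconv0.
\]
\end{theorem}
The first limit is obtained in three steps.
\begin{enumerate}
\item[(i)] Regard the unit residual $\bff=\hpsi/\|\hpsi\|$ as a function of the last column $\bz$ of $\bG$. Up to a negligible term, $\sqrt p\,\widehat\beta_p/\widehat\sigma$ equals $\bz^\top\bff-\tr\nabla\bff$.
\item[(ii)] By Stein's identity, this is close to the standard normal variable $\bz^\top\bff(\bzero)$ once $\|\bff-\bff(\bzero)\|$ and $\tr[(\nabla\bff)^2]$ are small. As $\bff$ has unit length, the trace involves only derivatives orthogonal to the residual. One convexity inequality bounds both quantities.
\item[(iii)] By symmetry, $\sqrt p\,\widehat\beta_p/\widehat\sigma$ is asymptotically a Gaussian scale mixture with scale $\sigma_n/\widehat\sigma$. Such a mixture is standard normal only if the scale is one.
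\end{enumerate}
The second limit follows from Pythagoras' theorem and, when $\lambda=0$, a Wishart identity.

\section{Conclusion and Discussion}\label{sec:disc}
The main theorems of SUI follow from the symmetry of the Gaussian design, convexity, and one Stein identity. Their link estimator needs no independence hypothesis on the index errors.

The argument has two limits. (a) It requires a rotation-invariant penalty, so it does not replace \citet{Bellec25} for general regularizers. (b) Theorem~\ref{thm:master} carries no rate, so we do not treat coordinates of order larger than $p^{-1/2}$, for which SUI refer to a further assumption of that paper.

\appendix
\section{Remarks on the Conditions}\label{app:cond}
These examples satisfy Assumptions \ref{a:X}--\ref{a:y}. They are not used in the proofs. We drop the subsample index, and $O(\cdot)$ bounds hold with probability tending to one.

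\subsection{Covariance in Theorem \ref{thm:link}}
Take $\bSigma=c\bI$ with a large constant $c$, $\by=\bs$, $\kappa=1/2$ and $\lambda=1$. Then $\|\bbeta\|=c^{-1/2}$, and all eigenvalues of $\bX^\top\bX/n$ are of order $c$. Hence $\|\tb-\bbeta\|=O(c^{-3/2})$, $\|\tpsi\|=O(\sqrt n/c)$, $\tilde\mu^2=c^{-1}+O(c^{-2})$ and $\tilde\varsigma=O(c^{-1/2})$. It follows that $\|\bW-\sqrt c\,\bs\|=O(\sqrt{n/c})$, so $\bW$ has the wrong scale.

Step~3 of the proof of Proposition~\ref{prop:index} now gives $\|\bW-\alpha\bs-\omega\bZ\|=\Op(1)$, where $\alpha=\sqrt c+O(c^{-1/2})$, $\omega=O(c^{-1/2})$, and $\bZ$ is independent of $(\bs,\alpha,\omega,\tilde\varsigma)$. Step~1 of the proof of Theorem~\ref{thm:link} then gives $\breve g(x)=\alpha x/(\alpha^2+\omega^2-\tilde\varsigma^2)+\op(1)$ uniformly on $[a,b]$. This slope is about $c^{-1/2}$, whereas $g(x)=x$.

\subsection{Orientation}
Take $\bSigma=\bI$, $\widehat g(x)=g(x)=x+2\max(x,0)$ and $[a,b]=[1,2]$. Let $y_i=g(s_i)+AU_i1\{s_i>0\}$, with symmetric random signs $U_i$, and let $\lambda=\kappa$. Then $\hb=\bX^\top\hpsi/p$ and $\hpsi+g(\bX\bX^\top\hpsi/p)=\by$. The inverse of $x+g(x)$ is $\rho(y)=(3y-|y|)/8$. Since $\|\bX\bX^\top/p-\bI\|=O(\kappa^{-1/2})$ for large $\kappa$, we have $\|\hpsi-\rho(\by)\|=O(\kappa^{-1/2})\|\hpsi\|$. Therefore
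\[
\kappa\mu_n=\bs^\top\hpsi/n=\E[s_1\rho(y_1)]+O(\kappa^{-1/2}).
\]
The expectation tends to $-\infty$ as $A\to\infty$. Choosing $A$ and then $\kappa$ large makes $\mu_n$ negative and bounded away from zero, while $\sigma_n=O(1)$. For $\beta_j=p^{-1/2}$, the statistic in Theorem~\ref{thm:ridge} is then an asymptotically standard normal variable minus $2\widehat\mu/\widehat\sigma$, and this shift does not vanish.

\subsection{Size of the Residual and of the Coordinates}
Take $\bSigma=\bI$, $\lambda=0$, $\kappa=1/2$, $\by=\bs$ and $\widehat g(x)=x+\epsilon$ with $0<\epsilon\le1$. The least squares formulas give $\widehat\sigma\asymp\epsilon$, $\widehat\beta_j=\beta_j+\Op(\epsilon/\sqrt n)$ and $\widehat\mu=\|\bs\|/\sqrt n+\Op(\epsilon/\sqrt n)$. Uniformly in $\epsilon$,
\[
\sqrt p\,(\widehat\beta_j-\widehat\mu\beta_j)/\widehat\sigma=\sqrt p\,\beta_j(1-\|\bs\|/\sqrt n)/\widehat\sigma+\Op(1),
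\]
and the first term has exact order $\beta_j/\epsilon$. It diverges for $\beta_j=p^{-1/2}$ and $\epsilon=1/n$, so \eqref{eq:small} cannot be dropped. The choice $\beta_j=1$ with a small fixed $\epsilon$ shows that the coordinates in $\mS$ must also be restricted. In their Theorem~4, SUI print that restriction only for a single coordinate.

\section{Proofs of the Results}\label{app:proofs}
We use the following general facts.
\begin{enumerate}
\item[(F1)] If $\bz\sim\mN(\bzero,\bI_n)$ and $\bff:\R^n\to\R^n$ is Lipschitz, then $\E(\bz^\top\bff-\tr\nabla\bff)^2=\E\|\bff\|^2+\E\tr[(\nabla\bff)^2]$. This is Gaussian integration by parts applied twice \citep[Theorem 2.1]{BZ21}.
\item[(F2)] If $h:\R\to\R$ and $\eta:\R^n\to\R$ are locally Lipschitz, then $\nabla(h\circ\eta)=h'(\eta)\nabla\eta$ almost everywhere, the right side being zero where $h'(\eta)$ is undefined \citep[Theorem 2.1.11]{Ziemer}.
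\item[(F3)] If $A$ and $H$ are closed, proper and strongly convex, then $A(\bb)-\bpsi^\top\bX\bb-H(\bpsi)$ has a unique saddle point \citep[Section 37]{Rock}.
\item[(F4)] If $\bS$ is a $d\times d$ standard Wishart matrix with $k\ge d$ degrees of freedom and $\bc\ne\bzero$ is fixed, then $\|\bc\|^2/(\bc^\top\bS^{-1}\bc)\sim\chi^2_{k-d+1}$ \citep[Theorem 3.2.12]{Muir}.
\item[(F5)] The singular values of a $k\times d$ standard Gaussian matrix with $k\ge d$ lie within $\sqrt d+\Op(1)$ of $\sqrt k$ \citep[Theorem II.13]{DS}.
\end{enumerate}

In each proof, $n$, $\kappa$, $\bX$ and $\by$ refer to the relevant subsample. Choose $\bQ$ with $\bQ^\top\bQ=\bSigma$ and $\bQ\bbeta=\be_1$, and replace $(\bX,\bb)$ by $(\bX\bQ^{-1},\bQ\bb)$. The matrix $\bQ$ is orthogonal whenever a ridge penalty is present. Hence the fitted values, the inferential parameters and their estimators are unchanged. Except in Section~\ref{app:final}, we may therefore assume
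\[
\bSigma=\bI,\qquad\bbeta=\be_1,\qquad\bX=[\bs,\bG],
\]
where $\bG$ is an $n\times(p-1)$ standard Gaussian matrix. By Assumption~\ref{a:F}, it is independent of $(\bs,\by)$.

\subsection{Proof of Theorem \ref{thm:master}}
Write $\hb=(\mu_n,\bw)$, so that $\|\bw\|=\sigma_n$. For an orthogonal $\bO$, the map $\bG\mapsto\bG\bO$ preserves the law of the data. It sends $\bw$ to $\bO^\top\bw$ and fixes $\mathcal I=(\mu_n,\sigma_n,\widehat\mu,\widehat\sigma,\hpsi)$. (If $\lambda=0$, it also fixes the event in Assumption~\ref{a:fit}. Outside that event we set $\hb=\bzero$ and $\widehat\sigma=1$.) Averaging over a uniformly distributed $\bO$ gives
\begin{equation}\label{eq:rot}
(\bw,\mathcal I)\overset d=(\sigma_n\bN/\|\bN\|,\ \mathcal I),\qquad\bN\sim\mN(\bzero,\bI_{p-1})\text{ independent of }\mathcal I.
\end{equation}

Condition \eqref{eq:small} also holds in the ridge case. Indeed, $n\lambda\hb=\bX^\top\hpsi$ and $\|\bX\|=\Op(\sqrt n)$. Moreover, $\hpsi=\bzero$ would force $y_i=\widehat g(0)$ for all $i$, and this has vanishing probability because $y_1$ is not constant. In both cases, \eqref{eq:small} and \eqref{eq:rot} imply
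\begin{equation}\label{eq:t}
L\sqrt n\,|\widehat\beta_p|/\|\hpsi\|\pconv0.
\end{equation}

\begin{lemma}\label{lem:null}
$T:=\sqrt p\,\widehat\beta_p/\widehat\sigma=\widehat\beta_p(n\lambda+\tr\bV)/\|\hpsi\|\dconv\mN(0,1)$.
\end{lemma}
\begin{proof}
It suffices to deduce the lemma from \eqref{eq:t} for an arbitrary sequence $\lambda=\lambda_n>0$. To see this, suppose $\lambda=0$ and fix $n$. On the event in Assumption~\ref{a:fit}, apply the implicit function theorem to $\bX^\top(\by-\widehat g(\bX\bb))=n\lambda\bb$. It shows that the ridge versions of $(\hb,\hpsi,\bV)$ converge to the unregularized ones as $\lambda\downarrow0$. So a small enough deterministic $\lambda_n>0$ changes $T$ and the ratio in \eqref{eq:t} by $\op(1)$.

\textbf{Step 1: A stability inequality}.
Let $\bz$ be the last column of $\bX=\bX_{\bz}$, and hold $\by$ and the other columns fixed. The convex function $\mathcal L$ has an $L$-Lipschitz gradient, so its convex conjugate $\mathcal L^*$ is $L^{-1}$-strongly convex. The pair $(\hb,\hpsi)$ is the saddle point of
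\[
\Lambda_{\bz}(\bb,\bpsi)=\tfrac12n\lambda\|\bb\|^2-\bpsi^\top\bX_{\bz}\bb-\mathcal L^*(-\bpsi).
\]
More generally, let $(\bb,\bpsi)$ and $(\bb',\bpsi')$ be the saddle points of $\Lambda_{\bz}$ and $\Lambda_{\bz'}$ over the same product of closed convex sets. Put $t=b_p$ and $t'=b'_p$. By strong convexity and concavity, each of
\[
\Lambda_{\bz}(\bb',\bpsi)-\Lambda_{\bz}(\bb,\bpsi')\qquad\text{and}\qquad\Lambda_{\bz'}(\bb,\bpsi')-\Lambda_{\bz'}(\bb',\bpsi)
\]
is at least half the left side of \eqref{eq:stab}. Their sum is $(t'\bpsi-t\bpsi')^\top(\bz'-\bz)$. Hence
\begin{equation}\label{eq:stab}
n\lambda\|\bb'-\bb\|^2+L^{-1}\|\bpsi'-\bpsi\|^2\le\{(t'-t)\bpsi-t(\bpsi'-\bpsi)\}^\top(\bz'-\bz).
\end{equation}
First apply this without constraints and with $\bz'=\bzero$. Then $t'=0$, and the residual $\bpsi'=:\bpsi_0$ does not depend on $\bz$. Since $\bz^\top\hpsi=n\lambda t$, the first term on the right is $n\lambda t^2\le n\lambda\|\bb'-\bb\|^2$. Therefore, by \eqref{eq:t},
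\begin{equation}\label{eq:loo}
\|\hpsi-\bpsi_0\|\le L|\widehat\beta_p|\,\|\bz\|=\op(\|\hpsi\|).
\end{equation}
In particular, $\bpsi_0\ne\bzero$ with probability tending to one. We work on this event, which does not involve $\bz$.

\textbf{Step 2: Stein's identity for a constrained fit}.
Fix $\epsilon\in(0,1/2]$. From now on, $(\bb,\bpsi)$ is the saddle point of $\Lambda_{\bz}$, given by (F3), under the constraints
\begin{equation}\label{eq:box}
L\sqrt n\,|t|\le\epsilon\|\bpsi_0\|,\qquad\|\bpsi-\bpsi_0\|\le\epsilon\|\bpsi_0\|.
\end{equation}
As $t$ and $\bpsi$ are bounded, \eqref{eq:stab} shows that $(\bb,\bpsi)$ is a Lipschitz function of $\bz$. The size of its Lipschitz constant will play no role. Since $\|\bpsi\|\ge\|\bpsi_0\|/2$, the field $\bff=\bpsi/\|\bpsi\|$ is Lipschitz too. It satisfies $\|\bff-\bff_0\|\le2\epsilon$, where $\bff_0=\bpsi_0/\|\bpsi_0\|$.

Let $\bP=\bI-\bff\bff^\top$ and $\bJ=\nabla\bff=\bP\nabla\bpsi/\|\bpsi\|$. If $\bz'-\bz$ is orthogonal to $\bpsi$, the first term on the right of \eqref{eq:stab} vanishes, and so $\|\bpsi'-\bpsi\|\le L|t|\|\bz'-\bz\|$. Thus, almost everywhere,
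\[
\|\bJ\bP\|\le L|t|/\|\bpsi\|\le2\epsilon/\sqrt n.
\]
Because $\bJ=\bP\bJ$, we have $\tr(\bJ^2)=\tr[(\bJ\bP)^2]\le4\epsilon^2$. Applying (F1) to $\bff-\bff_0$, with expectation over $\bz$ only, gives
\begin{equation}\label{eq:stein}
\E_{\bz}\big(\bz^\top\bff-\tr\bJ-\bz^\top\bff_0\big)^2\le8\epsilon^2.
\end{equation}

\textbf{Step 3: Identifying the statistic}.
By \eqref{eq:t} and \eqref{eq:loo}, with probability tending to one $(\hb,\hpsi)$ satisfies \eqref{eq:box} strictly and so equals $(\bb,\bpsi)$. The set of $\bz$ at which $(\bb,\bpsi)$ satisfies \eqref{eq:box} strictly is open. On it, the unconstrained equations $\bpsi=\by-\widehat g(\bX\bb)$ and $\bX^\top\bpsi=n\lambda\bb$ hold. At almost every point of this set, (F2) lets us differentiate them in any direction $\dot{\bz}\perp\bpsi$:
\[
\dot{\bpsi}=-\bD(t\dot{\bz}+\bX\dot{\bb}),\qquad\bX^\top\dot{\bpsi}=n\lambda\dot{\bb}.
\]
Eliminating $\dot{\bb}$ gives $\dot{\bpsi}=-t\bV\dot{\bz}$. Hence $\tr\bJ=\tr(\bJ\bP)=-t\tr(\bP\bV\bP)/\|\bpsi\|$. Also $\bz^\top\bff=n\lambda t/\|\bpsi\|$, so
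\[
\bz^\top\bff-\tr\bJ=T-t\,\bff^\top\bV\bff/\|\bpsi\|=T+\op(1),
\]
by $\|\bV\|\le L$ and \eqref{eq:t}. For each $\delta>0$, \eqref{eq:stein} now yields $\limsup_n\Pr(|T-\bz^\top\bff_0|>2\delta)\le8\epsilon^2/\delta^2$. The variable $\bz^\top\bff_0$ is conditionally standard normal, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:master}]
\textbf{Step 1: The scale}.
Let $R=\sigma_n/\widehat\sigma$. By \eqref{eq:rot}, Lemma~\ref{lem:null} and $\|\bN\|/\sqrt p\pconv1$, we have $RN_1\dconv\mN(0,1)$, with $N_1$ standard normal and independent of $R$. In terms of characteristic functions, $\E e^{-xR^2}\to e^{-x}$ for every $x>0$. The cases $x=1,2$ give $\E(e^{-R^2}-e^{-1})^2\to0$. Hence $R\pconv1$.

\textbf{Step 2: The signal when $\lambda>0$}.
We use the inequality $\big||x|^{1/2}-|x'|^{1/2}\big|\le|x-x'|^{1/2}$. Since $\|\hb\|^2=\mu_n^2+\sigma_n^2$, it gives $\big|\widehat\mu-|\mu_n|\big|\le|\sigma_n^2-\widehat\sigma^2|^{1/2}=\op(\widehat\sigma)$.

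\textbf{Step 3: The signal when $\lambda=0$}.
Condition on $(\bs,\by)$, and write
\[
\bG=\bs\ba^\top/\|\bs\|+\bGamma\bS^{1/2},
\]
where $\bGamma\bS^{1/2}$ is the polar decomposition of the projection of $\bG$ onto $\bs^\perp$. The three factors $\ba$, $\bGamma$ and $\bS$ are independent. The vector $\ba$ is standard Gaussian, and $\bS$ is Wishart of size $p-1$ with $n-1$ degrees of freedom.

In this step, let $\bX\hb$ be the minimizer of $\mathcal L$ over the column space of $\bX$ if it exists and is unique, and zero otherwise. This changes nothing on the event in Assumption~\ref{a:fit}. The column space is spanned by $\bs$ and $\bGamma$, so $\bc:=\bGamma^\top\bX\hb=\bS^{1/2}\bw$ is a function of $\bGamma$ alone. It follows that $\bw$ is independent of $\ba$, whence $\ba^\top\bw=\Op(\sigma_n)$. Also $\sigma_n^2=\bc^\top\bS^{-1}\bc$, so (F4) gives $\|\bc\|^2=\sigma_n^2(n-p+\Op(\sqrt n))$. By Step 1,
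\[
\frac{\|\bX\hb\|^2}n-(1-\kappa)\widehat\sigma^2
=\frac{(\mu_n\|\bs\|+\ba^\top\bw)^2+\|\bc\|^2}n-(1-\kappa)\widehat\sigma^2
=\Big\{\mu_n+\Op\Big(\frac{\|\hb\|}{\sqrt n}\Big)\Big\}^2+\op(\widehat\sigma^2).
\]
Finally, $\tr\bV\le nL$ gives $\widehat\sigma\ge\sqrt p\,\|\hpsi\|/(nL)$, so $\|\hb\|/\sqrt n=\op(\widehat\sigma)$ by \eqref{eq:small}. The inequality of Step~2 completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:ridge} and \ref{thm:unreg}}\label{app:final}
In the original coordinates, $\hb-\mu_n\bbeta=\bQ^{-1}(0,\bw)$. Let $\bM$ be $\bTheta_\mS^{-1/2}$ times the rows of $\bQ^{-1}$ indexed by $\mS$. Then $\bM\bM^\top=\bI$ and $\bM\be_1=\bTheta_\mS^{-1/2}\bbeta_\mS=O(p^{-1/2})$. By \eqref{eq:rot},
\[
\frac{\sqrt p\,\bTheta_\mS^{-1/2}(\hb_\mS-\mu_n\bbeta_\mS)}{\widehat\sigma}\overset d=\frac{\sigma_n}{\widehat\sigma}\,\frac{\sqrt p}{\|\bN\|}\,\bM\begin{pmatrix}0\\\bN\end{pmatrix}.
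\]
Both scalar factors tend to one in probability. The vector is centered Gaussian with covariance $\bI-\bM\be_1\be_1^\top\bM^\top\to\bI$. By Theorem~\ref{thm:master} and Assumption~\ref{a:sign}, replacing $\mu_n$ by $\widehat\mu$ changes the left side by $\op(1)\sqrt p\,\|\bM\be_1\|=\op(1)$. \qed

\subsection{Proof of Proposition \ref{prop:index}}
Write $\ip{\bx}{\bx'}=\bx^\top\bx'/n$, and let $\approx$ denote equality up to $\Op(n^{-1/2})$. Define
\[
\bB=\Big(\bI+\frac{\bG\bG^\top}{n\lambda}\Big)^{-1},\qquad v_k=\frac{\tr(\bB^k)}n\quad(k=1,2),\qquad c=\frac\kappa{(v_1+\lambda)^2}.
\]
We have $\bzero\preceq\bB\preceq\bI$. By (F5), $v_1$ and $v_2$ are bounded away from zero with probability tending to one. By eigenvalue interlacing, adding or deleting a column of $\bG$ changes $v_k$ by at most $1/n$. In particular, $\tilde v\approx v_1$.

\textbf{Step 1: Trace identities}.
Let $\bB_j$ be $\bB$ computed without the column $\bG_j$, and put $q_{kj}=\ip{\bG_j}{\bB_j^k\bG_j}$. By independence, $\E|q_{kj}-v_k|\le\sqrt{2/n}+1/n$. The Sherman--Morrison formula gives $\bB\bG_j=\lambda\bB_j\bG_j/(\lambda+q_{1j})$. Take the normalized trace of $\bI-\bB=\sum_j\bB\bG_j\bG_j^\top/(n\lambda)$ and of its product with $\bB$:
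\[
1-v_1=\frac1n\sum_j\frac{q_{1j}}{\lambda+q_{1j}}\approx cv_1(v_1+\lambda),\qquad
v_1-v_2=\frac1n\sum_j\frac{\lambda q_{2j}}{(\lambda+q_{1j})^2}\approx\lambda cv_2.
\]
These say that $1-cv_1^2\approx v_1(1+\lambda c)$ and $v_1\approx v_2(1+\lambda c)$. Consequently,
\begin{equation}\label{eq:mp}
1+\tilde\gamma\approx1/v_1,\qquad(v_1-v_2)/\lambda\approx cv_2\approx v_2/v_1^2-1.
\end{equation}

\textbf{Step 2: Components of the index estimator}.
Let $E$ be the span of $\bs$ and $\by$. The matrix $\bB$ is independent of $(\bs,\by)$, and its law is invariant under orthogonal conjugation. A quadratic form of norm at most one, evaluated at a uniform unit vector, has variance at most $2/n$. Since $\dim E\le2$, polarization gives, uniformly in $\bx,\bx'\in E$,
\begin{equation}\label{eq:iso}
\ip{\bx}{\bB^k\bx'}=v_k\ip{\bx}{\bx'}+\Op(n^{-1/2})\,\|\bx\|\|\bx'\|/n.
\end{equation}
Put $\bu=\by-\mu_1\bs\in E$. The normal equations $n\lambda\tb=\bX^\top\tpsi$ give
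\[
\tpsi=\bB\bu,\qquad\lambda\mu_1=\ip{\bs}{\bB\bu},\qquad\lambda\sigma_1^2=\ip{\bu}{(\bB-\bB^2)\bu}.
\]
Thus $\mu_1=\ip{\bs}{\bB\by}/(\lambda+\ip{\bs}{\bB\bs})=v_1\E[s_1g(s_1)]/(\lambda+v_1)+\op(1)$. The expectation is positive because $g$ is nondecreasing and not constant. So, with probability tending to one, $\mu_1$ lies in a fixed compact subset of $(0,\infty)$. The same holds for $\ip{\bu}{\bu}$, which is at least $\lambda^2\mu_1^2/\ip{\bs}{\bs}$. By \eqref{eq:mp} and \eqref{eq:iso},
\[
\tilde\sigma^2\approx cv_2\ip{\bu}{\bu}\approx\sigma_1^2,\qquad\tilde\mu=|\mu_1^2+\sigma_1^2-\tilde\sigma^2|^{1/2}\approx\mu_1.
\]
This proves the first claim and shows that $\tilde\varsigma$ and $1/\tilde\varsigma$ are $\Op(1)$.

Next, $\tilde\mu\bW=\mu_1\bs+\bxi$ with $\bxi=\bu-(1+\tilde\gamma)\bB\bu$. By \eqref{eq:mp} and \eqref{eq:iso}, the projection of $\bxi$ onto $E$ has norm $\Op(1)$, and $\ip{\bxi}{\bxi}\approx(v_2/v_1^2-1)\ip{\bu}{\bu}\approx\tilde\sigma^2$. With $\bPi$ the projection onto $E^\perp$, we conclude that
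\begin{equation}\label{eq:comp}
\|\bW-\bs-\bPi\bW\|=\Op(1),\qquad\|\bPi\bW\|=\sqrt n\,\tilde\varsigma+\Op(1).
\end{equation}

\textbf{Step 3: Rotation}.
Condition on $(\bs,\by)$. If an orthogonal $\bO$ fixes $E$ pointwise, then $\bG\mapsto\bO\bG$ preserves the law of $\bG$, fixes $\tilde\varsigma$, and sends $\bW$ to $\bO\bW$. Given $(\bs,\by,\tilde\varsigma)$ and $\bPi\bW\ne\bzero$, the direction of $\bPi\bW$ is therefore uniform in $E^\perp$. Draw an independent $\bzeta\sim\mN(\bzero,\bI_n)$ and set
\[
\bZ=(\bI-\bPi)\bzeta+\|\bPi\bzeta\|\,\bPi\bW/\|\bPi\bW\|,
\]
with $\bZ=\bzeta$ if $\bPi\bW=\bzero$. The conditional law of $\bZ$ is $\mN(\bzero,\bI_n)$. Since $\|(\bI-\bPi)\bzeta\|=\Op(1)$ and $\|\bPi\bzeta\|=\sqrt n+\Op(1)$, the second claim follows from \eqref{eq:comp}. \qed

\subsection{Proof of Theorem \ref{thm:link}}
Let $h=h_n$, $r_0=\varphi$ and $r_1=g\varphi$. Then $g=r_1/r_0$ and $\breve g=\widehat r_1/\widehat r_0$, where
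\begin{equation}\label{eq:fourier}
\widehat r_k(x)=\frac1{2\pi}\int_{|t|\le M_0/h}e^{-\ii tx}\phi_K(ht)\,\Phi_k(t)\,dt,\qquad
\Phi_k(t)=\frac{e^{\tilde\varsigma^2t^2/2}}n\sum_iy_i^ke^{\ii tW_i}.
\end{equation}
If $\Phi_k(t)$ is replaced by $\E[y_1^ke^{\ii ts_1}]$, then $\widehat r_k(x)$ becomes $\bar r_k(x)=\int K(u)r_k(x-hu)du$.

\textbf{Step 1: Stochastic error}.
By Proposition~\ref{prop:index} and the bandwidth condition, with probability tending to one $e^{\tilde\varsigma^2t^2/2}\le2n^{1/4}$ for all $|t|\le M_0/h$. This event depends only on $\tilde\varsigma$, and we work on it. We pass from $\Phi_k(t)$ to $\E[y_1^ke^{\ii ts_1}]$ by three replacements.
\begin{enumerate}
\item[(i)] Replace $W_i$ by $s_i+\tilde\varsigma Z_i$. By the Cauchy--Schwarz inequality, the error is at most $2n^{-3/4}|t|(\sum_iy_i^{2k})^{1/2}\|\bW-\bs-\tilde\varsigma\bZ\|=|t|\,\Op(n^{-1/4})$.
\item[(ii)] Replace $e^{\ii t\tilde\varsigma Z_i+\tilde\varsigma^2t^2/2}$ by its mean given $(\bs,\by,\tilde\varsigma)$, which is one. The conditional mean square error is at most $4n^{-3/2}\sum_iy_i^{2k}=\Op(n^{-1/2})$.
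\item[(iii)] Replace $n^{-1}\sum_iy_i^ke^{\ii ts_i}$ by its mean. The mean square error is at most $\E[y_1^{2k}]/n$.
\end{enumerate}
Integrating in $t$ and using Markov's inequality gives $\sup_x|\widehat r_k(x)-\bar r_k(x)|=\Op(n^{-1/4}\log n)$.

\textbf{Step 2: Bias}.
Both $r_k$ are bounded on $\R$. For $r_1$, this follows from the monotonicity of $g$, which gives $g(x)^2\le g(0)^2+\E[y_1^2]/\Pr(s_1>|x|)$. Let $P_x$ be the Taylor polynomial of $r_k$ at $x$ of degree $m-1$. We claim that
\[
|r_k(x')-P_x(x')|\le C|x'-x|^m\qquad(x\in[a,b],\ x'\in\R).
\]
For $x\in\{a,b\}$, this follows from Taylor's theorem when $x'$ is near $x$, and from boundedness otherwise. For general $x$, move $x$ to the point of $[a,b]$ nearest to $x'$ and use $\partial_xP_x(x')=r_k^{(m)}(x)(x'-x)^{m-1}/(m-1)!$. The moment conditions on $K$ now give $\sup_{[a,b]}|\bar r_k-r_k|=O(h^m)$.

\textbf{Step 3: Ratio and monotonization}.
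Since $r_0$ is bounded below on $[a,b]$, we obtain $\sup_{[a,b]}|\breve g-g|=\Op(h^m)$. Both monotonization operators preserve order, commute with adding constants, and fix $g$. Hence $\sup_{[a,b]}|\widehat g-g|\le\sup_{[a,b]}|\breve g-g|$, which proves the theorem. \qed

\smallskip
Differentiating \eqref{eq:fourier} gives $\sup_x|\widehat r_k'(x)|=\Op(n^{1/4}\log n)$, and hence the same bound for $\breve g'$ on $[a,b]$. Neither monotonization increases a Lipschitz constant. This justifies the comment after Assumption~\ref{a:L}.

\end{document}
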